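# The Price of Overlap: Fast Rates for Sleeping Groups in Any Online Learning Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, the cost of keeping a regret rate faster than $\sqrt n$ on many overlapping groups of rounds at once. Given any algorithm with regret $n^\alpha$ for bounded convex losses, where $0\le\alpha\le 1/2$, our meta algorithm has regret $\tilde O(N^{1/2-\alpha}n^\alpha)$ on each of $N$ groups, where $n\ge N$ is the size of the group. Earlier general reductions either add $\sqrt n$ or are exponential in $N$. A matching lower bound holds for all algorithms, so the familiar logarithmic dependence on $N$ fails at fast rates. Both bounds extend to every overlap graph, with its degeneracy in place of $N$.

## 1 Introduction

A learner that does well over a whole data stream can do poorly on an important part of it. That part may be a period of time, as in a changing environment. It may also be the users of one age or one region. Such groups overlap, and a single decision must serve every group to which the current round belongs.

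Let $\mathcal D$ be a decision space, $\mathcal L$ a set of loss functions on $\mathcal D$, and $\mathcal W\subseteq\mathcal D$ a set of comparators. There are $N$ groups, and Figure 1 gives the protocol. Let $T_i$ be the set of rounds in which group $i$ is awake, and let $n_i=|T_i|$. For every group $i$ and every $\mathbf w\in\mathcal W$, we seek a small value of the *group regret*
$$R_i(\mathbf w):=\sum_{t\in T_i}\big(f_t(\mathbf x_t)-f_t(\mathbf w)\big).$$

> For $t=1,\dots,T$:
> - The environment announces the set $\mathrm{Active}(t)\subseteq[N]$ of awake groups.
> - The learner chooses $\mathbf x_t\in\mathcal D$.
> - The learner observes $f_t\in\mathcal L$ and pays $f_t(\mathbf x_t)$.
>
> **Figure 1:** Online learning with sleeping groups.

Suppose that a black-box algorithm $\mathcal B$ has regret $\rho(n)$ on $n$ rounds. The standard reduction runs one copy of $\mathcal B$ per group and combines the copies as sleeping experts [10, 6, 11, 5, 1]. With the Sleeping CB algorithm of Jun et al. [13], the group regret is
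$$\rho(n_i)+O\big(\sqrt{n_i\log(NT)}\big).$$
Taking the groups to be time intervals gives their strongly adaptive algorithm CBCE, which improves on Daniely et al. [7]. CBCE accepts a black-box of any rate $n^\alpha$, but for $\alpha<1/2$ the cost of combining erases that rate.

The known ways around this cost use more than the regret bound of $\mathcal B$. For mixable or exp-concave losses, the additive term falls to $O(\log N)$ [10, 12, 2]. Universal methods adapt to such curvature when it is present [18]. Sun et al. [15] give a condition for fast rates in multi-group learning, also building on sleeping experts. With no further assumption, the only alternative we know is to run a separate copy of $\mathcal B$ for each possible awake set, at a cost exponential in $N$. Thus the price of keeping a fast rate has been known only to lie between logarithmic and exponential in $N$.

| Method | Group regret | Extra assumption |
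|---|---|---|
| One run per awake set | $2^{(1-\alpha)N}n^\alpha$ | none |
| Sleeping CB [13] | $n^\alpha+\sqrt{n\log(NT)}$ | none |
| Specialist aggregation [10, 2] | $n^\alpha+\log N$ | mixable losses |
| **Twin (Theorem 1)** | $N^{1/2-\alpha}\,n^\alpha\log(NT)$ | none |
| **Lower bound (Theorem 2)** | $N^{1/2-\alpha}\,n^\alpha$ | none |
| **Theorem 3** | $n^\alpha\log(NT)$ | $\mathcal W=\mathcal D$ compact, continuous losses |

**Table 1:** Regret on a group of $n\ge N$ rounds when the black-box has regret $n^\alpha$, $0\le\alpha\le1/2$. Constant factors are omitted.

In this paper we show that the price is polynomial and find its exponent (Table 1). The relevant parameter is the degeneracy $d<N$ of the graph that records which groups may overlap.

- **Upper bound.** A new meta algorithm, *Twin*, has group regret $\tilde O(\sqrt d\,\rho(\lceil n_i/d\rceil))$ for every problem with bounded convex losses (Section 4). In particular, constant or logarithmic static regret always yields group regret $\tilde O(\sqrt N)$.
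- **Lower bound.** For every overlap graph and every rate, some problem with linear losses forces group regret $\Omega(\min\{\sqrt{n_i},\sqrt d\,\rho(n_i/d)\})$ (Section 5). This holds for all algorithms, whether or not they use a black-box.
- **Source of the price.** The polynomial price arises only when the learner has decisions that are not comparators. If $\mathcal W=\mathcal D$, the price is logarithmic at every rate (Section 5).

The case $\mathcal W\ne\mathcal D$ is a standard source of fast rates. It includes improper prediction, learning with hints [8], and prediction with abstention [14].

The main idea is to obtain the effect of curvature from the black-box guarantee alone. Two overlapping groups feed random subsequences of their common rounds to two copies of $\mathcal B$. Each group biases its subsequence slightly, after seeing the loss. The two copies stay statistically close, and this forces every disagreement between the groups to produce a gain that is quadratic in its size. Sections 2 and 3 develop this construction.

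### 1.1 Preliminaries

We write $[N]=\{1,\dots,N\}$, $[x]_+=\max\{x,0\}$ and $L:=1+\lceil\log_2(NT)\rceil$.

A *rate* is a nondecreasing function $\rho:[1,\infty)\to[1,\infty)$ such that $\rho(n)/\sqrt n$ is nonincreasing. Examples are $cn^\alpha$ with $0\le\alpha\le1/2$ and $c(2+\ln n)$, where $c\ge1$.

**Assumption 1.** The set $\mathcal D$ is convex, and each $f\in\mathcal L$ is convex with values in $[0,1]$. The black-box $\mathcal B$ is deterministic. For every $n$, it has regret at most $\rho(n)$ against $\mathcal W$ on every sequence in $\mathcal L^n$, where $\rho$ is a known rate.

Nonconvex problems are covered in expectation by letting $\mathcal D$ consist of distributions over decisions.

An *overlap graph* is a simple graph $H$ on $[N]$ in which every awake set is a clique. The complete graph imposes no restriction. The *degeneracy* of $H$ is the least $d$ for which the vertices can be numbered so that each has at most $d$ neighbors with smaller numbers. Equivalently, it is the largest minimum degree of a subgraph of $H$. We assume $d\ge1$ and number the groups in this way.

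A *scale* is a power of two $\theta\ge\rho(1)$. Define
$$\tau(\theta):=\sup\{n\ge1:\rho(n)\le\theta\},\qquad \epsilon(\theta):=\theta/\tau(\theta),$$
with $\epsilon(\theta)=0$ if $\tau(\theta)=\infty$. Section A checks three elementary facts.

- **(S1)** $\rho(n)\le\theta+n\,\epsilon(\theta)$ for all $n\ge1$.
- **(S2)** If $\rho(m)\le\theta$, then $\epsilon(\theta)\le\theta/m$. In particular, $\epsilon(\theta)\le\theta$.
- **(S3)** Both $\theta\epsilon(\theta)$ and $\epsilon(\theta)$ are nonincreasing in $\theta$.

Proofs are collected in the supplementary material.

## 2 A Meta Algorithm Built from Random Runs

Meta algorithms such as CBCE decide which runs of $\mathcal B$ will receive a loss before that loss is revealed. Since $\mathcal B$ has low regret on every sequence, this choice can also be made afterwards. Simulating a learner on many subsequences goes back at least to Ben-David et al. [3], and online boosting passes examples to learners with label-dependent probabilities [4]. We use these devices to control the cost of combining runs.

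**Random Runs.** For a set $S$ of past rounds, let $\mathbf x(S)$ be the decision of $\mathcal B$ after it has received the losses $(f_s)_{s\in S}$ in order. Put $\ell_t(S):=f_t(\mathbf x(S))$.

A *random run* is a probability distribution $\mu$ over such sets, initially concentrated on $\emptyset$. An update in round $t$ is specified by an acceptance function $\sigma_t(S)\in[0,1]$ and a restart probability $\kappa_t$. Both may depend on $f_t$. The new distribution is the law of the following experiment:

1. Draw $S\sim\mu$.
2. Add $t$ to $S$ with probability $\sigma_t(S)$.
3. Replace the result by $\emptyset$ with probability $\kappa_t$.

The algorithm maintains the distribution itself, so it is deterministic. Expectations in round $t$ always refer to the distribution before the update.

**Lemma 1.** (Regret of a random run) *Suppose that a random run is updated in the rounds of a nonempty set $U$. For every $\mathbf w\in\mathcal W$ and every scale $\theta$,*
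$$\sum_{t\in U}\mathbb E_{\mu}\big[\sigma_t(S)\big(\ell_t(S)-f_t(\mathbf w)\big)\big]\le\theta+\sum_{t\in U}\big(\theta\kappa_t+\epsilon(\theta)\big).$$
*If every $\kappa_t$ is zero, the left side is also at most $\rho(|U|)$.*

**Regret Decomposition.** For any numbers $h_{t,i}$,
$$R_i(\mathbf w)=\underbrace{\sum_{t\in T_i}\big(f_t(\mathbf x_t)-h_{t,i}\big)}_{\text{meta regret}}+\underbrace{\sum_{t\in T_i}\big(h_{t,i}-f_t(\mathbf w)\big)}_{\text{black-box regret}}.\tag{1}$$
In [13], $h_{t,i}$ is the loss of the run that belongs to group $i$. We instead divide each round of group $i$ among several random runs, with total accepted weight exactly one. The number $h_{t,i}$ is their weighted loss, less the charges in Lemma 1. The black-box regret then stays below $\rho(n_i)$. Since the division can depend on $f_t$, we can favor runs with large losses, which increases $h_{t,i}$ and reduces the meta regret.

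## 3 Twin Runs Meet Sleeping Experts

The cost of combining sleeping experts is governed by the squared differences between their losses. With curved losses, a negative variance term cancels this cost; see, for example, [16]. We now produce such a term without curvature.

**Twin Runs.** A *link* of scale $\theta$ is a pair of random runs $\mu,\mu'$, called twins, which are created together and updated in the same rounds. In each of these rounds the link is given two reference losses $a,a'\in[0,1]$. With $\lambda:=2^{-8}/\theta$, the twins use
$$\sigma(S)=\tfrac12+\lambda\big(\ell_t(S)-a\big),\qquad \sigma'(S)=\tfrac12+\lambda\big(\ell_t(S)-a'\big),\qquad \kappa=\lambda^2(a-a')^2.\tag{2}$$
Let $v:=\mathbb E_\mu(\ell_t(S)-a)^2$ and $v':=\mathbb E_{\mu'}(\ell_t(S)-a')^2$. Then
$$\mathbb E_\mu\big[\sigma(S)(\ell_t(S)-a)\big]=\tfrac12\,\mathbb E_\mu[\ell_t(S)-a]+\lambda v.\tag{3}$$
The learner can match the first term on the right by mixing the twin's decisions into its own. The second term is a gain. The next lemma shows that the twins cannot both have small gains when the reference losses disagree.

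**Lemma 2.** (Disagreement implies gain) *In every round in which a link is used,*
$$(a-a')^2\le8(v+v').$$

A link therefore yields a gain of order $(a-a')^2/\theta$. Its restarts cost $\theta\kappa$, which is a small constant fraction of that gain.

**Sleeping Experts with Links.** Each group $i$ has a private random run $\mu_i$, whose mean loss serves as its reference loss. The group devotes a share of at most $q$ of each round to its links. Opening links to $d$ other groups costs about $qd\theta$. The resulting gains support a learning rate of about $q/\theta$, which costs about $\theta/q$. We balance the two costs by setting
$$q:=d^{-1/2}.$$

Group sizes are not known in advance. In the $k$th round in which group $i$ is awake, let
$$\theta_i:=\text{the least power of two that is at least }\rho\big(\lceil k/(dL)\rceil\big),\qquad \eta_i:=2^{-19}q/\theta_i.\tag{4}$$
A *phase* of group $i$ is a maximal stretch of its rounds with the same $\theta_i$. Each phase starts with wealth $W_i=1$. As in [13], we bound the meta regret by controlling the total wealth. Weighting an expert by its wealth times its own learning rate follows [6, 11].

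Algorithm 1 gives the details, with the time index suppressed. Sums over $j$ that involve $c_{ij}$ range over the voters other than $i$, and they are empty if $i$ is not a voter.

> **Algorithm 1: Twin**
>
> **Input:** a black-box $\mathcal B$, its rate $\rho$, and $N,T,d$.
>
> In each round $t$ with $\mathrm{Active}(t)\neq\emptyset$:
>
> 1. **Weights.** Call an awake group $i$ a *voter* if $\eta_iW_i\ge\frac1{NT}\sum_{j\in\mathrm{Active}(t)}\eta_jW_j$. Let $p$ be the distribution on voters with $p_i\propto\eta_iW_i$. Let $\tilde p_i$ be the power of two in $(p_i/2,p_i]$. Put $z:=\sum_ip_i/\theta_i$, and let $\bar\theta$ be the least power of two that is at least $2/z$.
>
> 2. **Links.** For each pair of distinct voters, put $\theta_{ij}:=\min\{\theta_i,\theta_j,\bar\theta\}$. Select the link of scale $\theta_{ij}$ with label $\big(\{(i,\tilde p_i),(j,\tilde p_j)\},\theta_{ij}\big)$. If it does not yet exist, create it and set $o_{ij}=1$; otherwise set $o_{ij}=0$. One twin, $\mu_{ij}$, belongs to $i$, and the other, $\mu_{ji}$, belongs to $j$. Put $c_{ij}:=q\tilde p_j$.
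>
> 3. **Decision.** Play
> $$\mathbf x_t=\sum_ip_i\Big[\Big(1-\tfrac12\sum_jc_{ij}\Big)\mathbb E_{\mu_i}\mathbf x(S)+\tfrac12\sum_jc_{ij}\,\mathbb E_{\mu_{ij}}\mathbf x(S)\Big].$$
>
> 4. **Losses.** Receive $f_t$. For each awake $i$, put
> $$a_i:=\mathbb E_{\mu_i}\ell_t(S),\qquad b_i:=a_i+\tfrac12\sum_jc_{ij}\,\mathbb E_{\mu_{ij}}[\ell_t(S)-a_i].$$
> Put $\hat\ell:=\sum_ip_ib_i$. Give $\mu_{ij}$ the reference loss $a_i$, and define $\lambda_{ij},\sigma_{ij},\kappa_{ij},v_{ij}$ as in (2) and (3).
>
> 5. **Wealth.** For each awake $i$, compute its gain, cost and allowance:
> $$G_i:=\sum_jc_{ij}\lambda_{ij}v_{ij},\qquad K_i:=\sum_jc_{ij}\big[\theta_{ij}(\kappa_{ij}+o_{ij})+\epsilon(\theta_{ij})\big],$$
> $$A_i:=12q\,\epsilon(\theta_i)+12\sum_{j<i}c_{ij}\theta_{ij}o_{ij}.$$
> Put $h_i:=b_i+G_i-K_i$ and $r_i:=\hat\ell-h_i-A_i$. Set $W_i\leftarrow W_ie^{\eta_ir_i}$.
>
> 6. **Updates.** Update each selected link by (2). For each awake $i$, update $\mu_i$ with no restart and with the constant acceptance probability $s_i:=1-\sum_jc_{ij}\,\mathbb E_{\mu_{ij}}\sigma_{ij}(S)$.

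The label of a link includes the rounded weights, so $c_{ij}$ is the same in every round in which that link is used. The allowance $A_i$ charges the opening of a link to its higher-numbered endpoint. This is why the degeneracy appears in the bound in place of the maximum degree.

## 4 Coping with Overlapping Groups by Twin

We first bound the two terms of (1).

**Lemma 3.** (Black-box regret of Twin) *For every group $i$ with $n_i\ge1$ and every $\mathbf w\in\mathcal W$,*
$$\sum_{t\in T_i}\big(h_{t,i}-f_t(\mathbf w)\big)\le\rho(n_i).$$

**Lemma 4.** (Wealth of Twin) *Step 5 never increases the total wealth of the voters. Consequently, over any phase of scale $\theta$ of any group $i$,*
$$\sum_tr_{t,i}\le2^{19}L\sqrt d\;\theta.$$

Together they give our main upper bound. We have not optimized the constant.

**Theorem 1.** (Group regret of Twin) *Let Assumption 1 hold, and suppose that each group overlaps at most $d$ groups with smaller numbers. Then for every group $i$ with $n_i\ge1$ and every $\mathbf w\in\mathcal W$,*
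$$R_i(\mathbf w)\le2^{22}\,L\sqrt d\;\rho\Big(\Big\lceil\frac{n_i}{dL}\Big\rceil\Big).$$

The losses and awake sets may be chosen adaptively, and $d=N$ is always valid. For $\rho(n)=cn^\alpha$ and $n_i\ge dL$, the bound is
$$O\big(c\,d^{1/2-\alpha}L^{1-\alpha}\,n_i^\alpha\big).$$
At $\alpha=1/2$ and $c=1$, this is the $O(\sqrt{n_i\log(NT)})$ bound of Sleeping CB. For smaller $\alpha$, the exponent of the black-box is preserved.

The geometric covering intervals of [7] have an overlap graph of logarithmic degeneracy. Adapting to a changing environment inside every group therefore costs only further logarithms.

**Corollary 1.** (Strongly adaptive group regret) *Under Assumption 1, there is an algorithm for $N$ arbitrary groups with the following guarantee. For every group $i$, every interval $I\subseteq[T]$ that meets $T_i$, and every $\mathbf w\in\mathcal W$,*
$$\sum_{t\in T_i\cap I}\big(f_t(\mathbf x_t)-f_t(\mathbf w)\big)=O\Big(\sqrt N\,\rho\big(\lceil|T_i\cap I|/N\rceil\big)\log^{5/2}(2NT)\Big).$$

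With one group that is always awake, the bound is $\tilde O(\rho(|I|))$. For comparison, Theorem 2 of [13] gives $O(c|I|^\alpha+\sqrt{|I|\log T})$ when $\rho(n)=cn^\alpha$.

**Discussion.** A random run can have exponentially large support. However, Twin uses only its mean decision and the first two moments of its loss, and these can be estimated by replaying $\mathcal B$ on sampled subsequences. Section H shows that, against an oblivious environment, Theorem 1 then holds with probability $1-\delta$ and a larger constant. The number of black-box steps is polynomial in $N$, $T$ and $\log(1/\delta)$. The polynomial is large, and Twin needs $\rho$ and $T$ as inputs, so it is not a practical replacement for CBCE.

## 5 The Price of Overlap Is Unavoidable

Theorem 1 is optimal up to its logarithmic factor, for each overlap graph separately.

**Theorem 2.** (Lower bound) *Let $H$ be any graph of degeneracy $d\ge1$, let $\rho$ be any rate, and let $m\ge1$ be an integer. There exist*

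- *a problem with linear losses on a simplex,*
- *a black-box satisfying Assumption 1 with rate $\rho$, and*
- *a fixed sequence of awake sets, each an edge of $H$,*

*with the following property. For every algorithm, possibly randomized, there are a loss sequence, a group $i$ with $n_i\ge dm$, and a comparator $\mathbf w$ such that*
$$\mathbb E\,R_i(\mathbf w)\ge2^{-15}\min\Big\{\sqrt{n_i},\ \sqrt d\,\rho(n_i/d)\Big\}.$$
*If $H$ is $d$-regular, every group has exactly $dm$ rounds.*

In the hard problem, each round poses a question attached to an edge of $H$, and the two endpoints recommend opposite bets. A comparator follows one endpoint, and it is penalized unless it has also memorized the answer. A static learner soon finds the only vertex worth following. A learner that serves all groups must side against some endpoint on every edge, and the resulting fluctuations accumulate over $d$ edges.

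Theorem 2 has three consequences.

1. For $N$ arbitrary groups and $\rho(n)=n^\alpha$, the optimal guarantee over all problems is
$$\tilde\Theta\big(\min\{\sqrt n,\ N^{1/2-\alpha}n^\alpha\}\big).$$
Twin attains it for $n\ge N$, and Sleeping CB attains it for $n<N$. In the latter range, the lower bound comes from a clique on $n+1$ groups with $m=1$.
2. When there are more groups than rounds per group, the additive $\sqrt n$ of Sleeping CB cannot be removed, even for a problem with *constant* static regret.
3. Two categorical attributes with $k$ values each already cost $\Omega(\sqrt k)$ at constant static regret, since their overlap graph is $K_{k,k}$.

The hard problem has decisions that are not comparators. This feature is necessary.

**Theorem 3.** (Logarithmic price when $\mathcal W=\mathcal D$) *Let Assumption 1 hold. Suppose also that $\mathcal W=\mathcal D$ is a compact subset of a Euclidean space and that the losses are continuous. Then, for arbitrary overlaps, some algorithm guarantees*
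$$R_i(\mathbf w)\le270\,L\,\rho\big(\lceil n_i/L\rceil\big)$$
*for every group $i$ with $n_i\ge1$ and every $\mathbf w\in\mathcal W$.*

The proof derives a Bernstein condition from the static regret bound. It then passes to an approximate form of mixability, following the connection developed by van Erven et al. [17].

## 6 Future Work

A factor of order $\log(NT)$ separates Theorems 1 and 2. The overlap graph also discards information about the awake sets, so a particular family of groups may be easier than the worst family with the same graph. It would be interesting to characterize the price for each family. Finally, we do not know whether the bound of Theorem 1 can be attained with $\mathrm{poly}(N,\log T)$ black-box steps per round.

---

# Supplementary Material

## A Scales and Proof of Lemma 1

A rate is continuous, because $\rho(n)\le\rho(n')\le\rho(n)\sqrt{n'/n}$ for $n'\ge n$. Hence $\rho(\tau(\theta))=\theta$ whenever $\tau(\theta)$ is finite.

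For $n\le\tau(\theta)$ we have $\rho(n)\le\theta$. For $n>\tau(\theta)$ we have $\rho(n)\le\theta\sqrt{n/\tau(\theta)}\le n\epsilon(\theta)$. This proves (S1).

If $\rho(m)\le\theta$, then $\tau(\theta)\ge m$, which proves (S2).

When $\tau(\theta)$ is finite, $\theta\epsilon(\theta)=\rho(\tau(\theta))^2/\tau(\theta)$. Since $\tau$ is nondecreasing and $\rho(n)^2/n$ is nonincreasing, (S3) follows.

*Proof of Lemma 1.* Fix the realized losses, acceptance functions and restart probabilities. Consider the Markov chain on sets that performs the update experiment in each round of $U$. Its marginal distributions are those of the random run. The left side of the lemma is therefore the expected sum of $\ell_t(S)-f_t(\mathbf w)$ over the rounds that the chain accepts.

The restarts divide the accepted rounds into stretches. Within a stretch, the decisions $\mathbf x(S)$ are exactly those of a fresh copy of $\mathcal B$ that receives the losses of that stretch. A stretch of $k\ge1$ rounds thus contributes at most $\rho(k)\le\theta+k\epsilon(\theta)$, by (S1). This holds on every sample path, since Assumption 1 covers all sequences.

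The expected number of stretches is at most $1+\sum_t\kappa_t$, and their total length is at most $|U|$. This gives the first claim. Without restarts there is only one stretch, which gives the second. ∎

## B Proof of Lemma 2

Let $\beta:=\sum_S\sqrt{\mu(S)\mu'(S)}$ be the Hellinger affinity of the twins. We show by induction that $\beta\ge1/2$. Initially $\beta=1$.

For every $S$, the probabilities $\sigma=\sigma(S)$ and $\sigma'=\sigma'(S)$ lie in $[1/4,3/4]$ and satisfy $(\sigma-\sigma')^2=\kappa$. The square root is $1$-Lipschitz on $[1/4,\infty)$, so
$$1-\sqrt{\sigma\sigma'}-\sqrt{(1-\sigma)(1-\sigma')}=\tfrac12\big(\sqrt\sigma-\sqrt{\sigma'}\big)^2+\tfrac12\big(\sqrt{1-\sigma}-\sqrt{1-\sigma'}\big)^2\le\kappa.$$
The acceptance step therefore leaves an affinity of at least $(1-\kappa)\beta$.

The restart step mixes both distributions with the same point mass, with weight $\kappa$. The affinity is jointly concave, so its new value is at least
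$$(1-\kappa)^2\beta+\kappa\ge\tfrac12(1-2\kappa)+\kappa=\tfrac12.$$
This completes the induction.

By the triangle inequality and the Cauchy–Schwarz inequality,
$$\tfrac12|a-a'|\le\sum_S\sqrt{\mu(S)\mu'(S)}\,\big(|\ell_t(S)-a|+|\ell_t(S)-a'|\big)\le\sqrt v+\sqrt{v'}.$$
Squaring gives $(a-a')^2\le8(v+v')$. ∎

## C Proof of Lemma 3

Since $\sum_jc_{ij}\le q\le1$, we have $s_i\in[0,1]$, so the private update is well defined. By (3),
$$b_i+G_i=a_i+\sum_jc_{ij}\,\mathbb E_{\mu_{ij}}\big[\sigma_{ij}(S)(\ell_t(S)-a_i)\big]=s_ia_i+\sum_jc_{ij}\,\mathbb E_{\mu_{ij}}\big[\sigma_{ij}(S)\ell_t(S)\big].$$
The weights $s_i$ and $c_{ij}\,\mathbb E_{\mu_{ij}}\sigma_{ij}(S)$ sum to one. Hence
$$h_i-f_t(\mathbf w)=s_i\big(a_i-f_t(\mathbf w)\big)+\sum_jc_{ij}\Big\{\mathbb E_{\mu_{ij}}\big[\sigma_{ij}(S)(\ell_t(S)-f_t(\mathbf w))\big]-\theta_{ij}(\kappa_{ij}+o_{ij})-\epsilon(\theta_{ij})\Big\}.\tag{5}$$

Sum (5) over $t\in T_i$. The first term contributes at most $\rho(n_i)$, by the second claim of Lemma 1.

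Collect the remaining terms by link. Over the rounds in which a given link is used, $c_{ij}$ and $\theta_{ij}$ are constant, and $o_{ij}=1$ exactly once. By the first claim of Lemma 1, the expressions in braces sum to at most zero for each link. ∎

## D Proof of Lemma 4

Fix a round. In Steps 1–4, all indices range over voters, and the only property of the numbers $a_i$ that we use is $a_i\in[0,1]$.

**Step 1: Expanding the wealth.** Put $u_i:=\hat\ell-b_i$. Then $|u_i|\le1$, $\sum_ip_iu_i=0$, and
$$r_i=u_i+K_i-(G_i+A_i).$$
From $\sum_jc_{ij}\le1$, $1\le\theta_{ij}\le\theta_i$ and (S2), we obtain
$$0\le K_i\le3\theta_i,\qquad 0\le G_i+A_i\le25\theta_i.$$
Since $\eta_i\le2^{-19}/\theta_i$, it follows that $|\eta_ir_i|\le1$, $3\eta_iK_i\le1$ and $3\eta_i(G_i+A_i)\le1/2$.

Now use $e^x\le1+x+x^2$ for $|x|\le1$, together with $r_i^2\le3u_i^2+3K_i^2+3(G_i+A_i)^2$. This gives
$$\frac{e^{\eta_ir_i}-1}{\eta_i}\le u_i+3\eta_iu_i^2+2K_i-\tfrac12(G_i+A_i).$$
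Because $p_i\propto\eta_iW_i$, the first claim of the lemma follows once we show
$$3\sum_ip_i\eta_iu_i^2+2\sum_ip_iK_i\le\tfrac12\sum_ip_i(G_i+A_i).\tag{6}$$

**Step 2: The gains pay for restarts.** Define the following sum over ordered pairs:
$$\Gamma:=\sum_{i\ne j}p_ip_j\frac{v_{ij}}{\theta_{ij}}.$$
Lemma 2 and the symmetry $\theta_{ij}=\theta_{ji}$ give
$$\sum_{i\ne j}p_ip_j\frac{(a_i-a_j)^2}{\theta_{ij}}\le16\,\Gamma.\tag{7}$$
Using $qp_j/2\le c_{ij}\le qp_j$, we get
$$\tfrac12\sum_ip_iG_i\ge2^{-10}q\Gamma,\qquad 2\sum_{i\ne j}p_ic_{ij}\theta_{ij}\kappa_{ij}\le2\cdot2^{-16}q\cdot16\,\Gamma=2^{-11}q\Gamma.\tag{8}$$

**Step 3: The gains pay for the variance.** Put $e_i:=b_i-a_i$. By the Cauchy–Schwarz inequality, $e_i^2\le\frac14\sum_{j\ne i}p_jv_{ij}$. Moreover,
$$u_i=\sum_jp_je_j+\sum_jp_j(a_j-a_i)-e_i.$$
By Jensen's inequality and the definition of $z$,
$$\sum_i\frac{p_iu_i^2}{\theta_i}\le3\Big[z\sum_jp_je_j^2+\sum_{i\ne j}p_ip_j\frac{(a_i-a_j)^2}{\theta_i}+\sum_i\frac{p_ie_i^2}{\theta_i}\Big].$$
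For every pair we have $z\le4/\bar\theta\le4/\theta_{ij}$ and $\theta_i\ge\theta_{ij}$. Together with (7), these bound the three terms in brackets by $\Gamma$, $16\Gamma$ and $\Gamma/4$. Hence
$$3\sum_ip_i\eta_iu_i^2\le3\cdot2^{-19}q\cdot52\,\Gamma\le2^{-11}q\Gamma.\tag{9}$$

**Step 4: The allowances pay for the other costs.** Voters with $\theta_i>\bar\theta$ contribute at most $1/\bar\theta\le z/2$ to $z$. The other voters therefore contribute at least $z/2\ge1/\bar\theta$. By (S3),
$$\sum_ip_i\epsilon(\theta_i)\ge\bar\theta\epsilon(\bar\theta)\sum_{i:\theta_i\le\bar\theta}\frac{p_i}{\theta_i}\ge\epsilon(\bar\theta).$$
Since $\epsilon(\theta_{ij})\le\epsilon(\theta_i)+\epsilon(\theta_j)+\epsilon(\bar\theta)$, it follows that
$$2\sum_{i\ne j}p_ic_{ij}\epsilon(\theta_{ij})\le6q\sum_ip_i\epsilon(\theta_i).\tag{10}$$
Also $p_jc_{ji}\le qp_ip_j\le2p_ic_{ij}$, so
$$2\sum_{i\ne j}p_ic_{ij}\theta_{ij}o_{ij}\le6\sum_ip_i\sum_{j<i}c_{ij}\theta_{ij}o_{ij}.\tag{11}$$
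The right sides of (10) and (11) add up to $\frac12\sum_ip_iA_i$. Thus (8)–(11) prove (6).

**Step 5: Total wealth.** Let $\Psi$ be the total wealth of all phases begun so far, counting a finished phase at its final wealth.

An awake group that is not a voter has $r_i\le1$. Its wealth increases by at most
$$2\eta_iW_i\le\frac2{NT}\sum_{j\in\mathrm{Active}(t)}\eta_jW_j\le\frac{\Psi}{NT}.$$
So the wealth updates of one round multiply $\Psi$ by at most $1+1/T$. There are at most $NT$ phases, and each adds one unit of wealth when it begins. Hence $\Psi\le eNT$ at all times.

The wealth of a phase is $\exp(\eta_i\sum_tr_{t,i})$. For a phase of scale $\theta$, this gives
$$\sum_tr_{t,i}\le\frac{\ln(eNT)}{\eta_i}\le2^{19}L\sqrt d\;\theta.\qquad∎$$

## E Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix a group $i$, and let $\Theta$ be its final scale. Then
$$\rho\big(\lceil n_i/(dL)\rceil\big)\le\Theta<2\rho\big(\lceil n_i/(dL)\rceil\big).$$
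By convexity, $f_t(\mathbf x_t)\le\hat\ell_t=h_{t,i}+r_{t,i}+A_{t,i}$ for every $t\in T_i$. So (1) and Lemma 3 give
$$R_i(\mathbf w)\le\rho(n_i)+\sum_{t\in T_i}r_{t,i}+\sum_{t\in T_i}A_{t,i}.$$

Since $\rho$ is a rate, $\rho(n_i)\le\sqrt{dL}\,\Theta$.

The scales of the phases are distinct powers of two, so they sum to at most $2\Theta$. By Lemma 4, $\sum_tr_{t,i}\le2^{20}L\sqrt d\,\Theta$.

It remains to bound the allowances. By (4), a phase of scale $\theta$ has at most $dL\,\tau(\theta)$ rounds. Therefore
$$\sum_{t\in T_i}\epsilon(\theta_{t,i})\le2dL\,\Theta.$$
Next, consider the links from $i$ to groups $j<i$. There are at most $d$ choices of $j$. Every voter has $p_i\ge1/(NT)$, so there are at most $L$ values of $\tilde p_i$. The possible values of $\tilde p_j$ sum to at most $2$, and the possible values of $\theta_{ij}$ sum to at most $2\Theta$. Each link is opened once, so
$$\sum_{t\in T_i}\sum_{j<i}c_{ij}\theta_{ij}o_{ij}\le4qdL\,\Theta.$$
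Thus $\sum_tA_{t,i}\le72\,qdL\,\Theta=72L\sqrt d\,\Theta$.

Altogether $R_i(\mathbf w)\le2^{21}L\sqrt d\,\Theta$, which proves the theorem. ∎

*Proof of Corollary 1.* The geometric covering intervals are $[k2^j..(k+1)2^j-1]$ for $k\ge1$ and $j\ge0$. At most $2T$ of them lie in $[T]$, and any two are nested or disjoint. Every interval $I$ is a disjoint union of such intervals, with at most two of each length [7, Lemma 5].

For each group $i$ and each covering interval $J\subseteq[T]$, form a new group that is awake on $T_i\cap J$. Number the new groups by decreasing $|J|$. If an earlier group overlaps $(i,J)$, its interval contains $J$. Hence Theorem 1 applies with at most $2NT$ groups and $d=N\lceil1+\log_2T\rceil$.

Each of the $O(\log 2T)$ pieces of $I$ then has regret $O\big(\sqrt N\,\rho(\lceil|T_i\cap I|/N\rceil)\log^{3/2}(2NT)\big)$. Summing over the pieces proves the claim. ∎

## F Proof of Theorem 2

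We use the following consequence of Hölder's inequality. If $\mathbb EX=0$ and $0<\mathbb EX^4<\infty$, then
$$\mathbb E[X]_+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}.\tag{12}$$

**The problem.** Pass to a subgraph of $H$ with minimum degree $d$, keeping $H$ itself if it is regular. Groups outside the subgraph are never awake. For each edge $e=\{i,j\}$, fix signs $s_{i,e}=-s_{j,e}\in\{\pm1\}$.

Let $Q$ be a set of *questions*, with $m$ distinct questions attached to each edge. A loss function is indexed by a question $\xi\in Q$, attached to some edge $e$, and an answer $y\in\{\pm1\}$. There are two kinds of pure actions, with the following costs.

- A *bettor* is a map $x:Q\to\{\pm1\}$. Its cost is $-x(\xi)y$.
- A *specialist* is a pair $(i,\phi)$, where $i$ is a vertex and $\phi:Q\to\{\pm1\}$. Its cost is $-s_{i,e}y$ if $i\in e$ and $\phi(\xi)=y$. Otherwise it is *penalized*, and its cost is $11$.

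Let $\mathcal D$ be the simplex over all pure actions, and let $\mathcal W$ be the set of specialists. Costs extend linearly to $\mathcal D$. Mixtures of bettors realize every map $Q\to[-1,1]$, so the learner's bet may depend on the current question. The loss is $\frac12+\gamma\cdot\text{cost}$, where
$$\gamma:=\tfrac1{130}\min\{1,\ \rho(m)/\sqrt m\}.$$
All losses lie in $[0,1]$.

**The black-box.** Call a round *fresh* if its question has not appeared before. In the $k$th fresh round, call a vertex *frequent* if it lies on the edge of more than $2k/3$ of the first $k$ fresh rounds. The black-box bets as follows.

1. If the question has appeared before, it bets the most recent answer to that question.
2. If the round is fresh and both endpoints of its edge $e$ are frequent, it uses a copy of online gradient descent on $[-1,1]$ reserved for $e$. That copy is updated only in such rounds. With step size $2/\sqrt k$ in its $k$th round, its regret over $k$ rounds is at most $3\sqrt k$ [19].
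3. In any other fresh round, it bets $s_{i,e}$ if an endpoint $i$ is frequent, and $0$ otherwise.

Consider any sequence of $n$ rounds and any specialist $(i,\phi)$. Let $Z$ be the number of rounds in which the specialist is penalized. Define the *ideal cost* of a round to be $-s_{i,e}y$ if $i\in e$, and $1$ otherwise. The specialist's total cost is at least the total ideal cost plus $10Z$. We compare the black-box with the ideal cost in each case.

*Case 1.* If the answer repeats, the black-box pays $-1$ and has no excess cost. If the answer changes, its excess is at most $2$, and the specialist is penalized on at least one of these two consecutive occurrences of the question. Each round belongs to at most two such pairs. The total excess is at most $4Z$.

*Case 3.* There is no excess if $i\notin e$. There is also none if $i\in e$ and $i$ is frequent. If $i$ is not frequent in the $k$th fresh round, then the specialist has been penalized at least $k/3$ times, so $k\le3Z$. The total excess is at most $6Z$.

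*Case 2.* For each edge $e$ that is used in this case, let $k_e$ be the index, among fresh rounds, of its last such use. The excess on $e$ is at most $3\sqrt{k_e}$.

Both endpoints of $e$ are frequent at that time, so $e$ occurs in more than $k_e/3$ of the first $k_e$ fresh rounds. An edge has at most $m$ fresh rounds, so $k_e\le3\min\{n,m\}$. The same count shows that, for each $j\ge0$, at most five edges have $k_e\in(2^{j-1},2^j]$. The total excess is therefore at most
$$15\sum_{j\ge0:\ 2^j\le6\min\{n,m\}}2^{j/2}\le130\sqrt{\min\{n,m\}}.$$

The term $10Z$ cancels the excess in Cases 1 and 3. Hence the regret, measured in losses, is at most
$$130\gamma\sqrt{\min\{n,m\}}\le\rho(m)\sqrt{\min\{n,m\}/m}\le\rho(n).$$
The last step uses that $\rho$ is a rate. So Assumption 1 holds.

**The hard sequences.** Pose every question once, in a fixed order. In each round, the two endpoints of the question's edge are awake. Then $n_i=m\deg(i)\ge dm$ for every vertex of the subgraph.

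The losses are linear, so replacing a randomized algorithm by its mean decision preserves its expected regret on each fixed sequence. We may therefore assume that the algorithm is deterministic.

Draw the answers $y_t$ independently and uniformly. As a function of $y$, the cost of each pure action has the form $\alpha-\beta y$ with $\alpha\ge0$ and $|\beta|\le6$. So the learner's cost in round $t$ is $\alpha_t-\beta_ty_t$, where $\alpha_t\ge0$ and $|\beta_t|\le6$ are determined by the earlier answers.

Let $\mathbf w_i$ be the specialist for vertex $i$ whose table $\phi$ contains the realized answers. It is never penalized on $T_i$. Writing $e_t$ for the edge of round $t$, we get
$$R_i(\mathbf w_i)\ge\gamma X_i,\qquad X_i:=\sum_{t\in T_i}(s_{i,e_t}-\beta_t)y_t.$$

Each $X_i$ is a sum of martingale differences. Since $(1-\beta_t)^2+(1+\beta_t)^2\ge2$,
$$\sum_i\mathbb EX_i^2\ge2T=\sum_in_i,$$
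where both sums run over the vertices of the subgraph. Fix such a vertex $i$ with $\mathbb EX_i^2\ge n_i$.

The increments of $X_i$ are conditionally symmetric and bounded by $7$. Its $k$th increment therefore raises the fourth moment by at most $7^4(6(k-1)+1)$, which gives $\mathbb EX_i^4\le3\cdot7^4n_i^2$. By (12), $\mathbb E[X_i]_+\ge\sqrt{n_i}/170$.

Some sequence of answers thus satisfies
$$R_i(\mathbf w_i)\ge\frac{\gamma\sqrt{n_i}}{170}\ge2^{-15}\min\Big\{\sqrt{n_i},\ \sqrt{n_i/m}\;\rho(m)\Big\}.$$
Finally, $n_i/d\ge m$ implies $\sqrt{n_i/m}\,\rho(m)\ge\sqrt d\,\rho(n_i/d)$. ∎

## G Proof of Theorem 3

**A Bernstein condition.** Let $\nu$ be a finitely supported distribution on $\mathcal L$, and let $\mathbf x^*$ minimize $\mathbb E_\nu f$ over $\mathcal D$. Fix $\mathbf w\in\mathcal D$ and a scale $\theta$. Let $Y:=f(\mathbf w)-f(\mathbf x^*)$, with mean $\Delta\ge0$ and variance $v\le1$. We claim that
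$$v\le65\,\theta\big(\Delta+\epsilon(\theta)\big).\tag{13}$$

We may assume $v>0$. Feed $\mathcal B$ a sequence of $k:=\lceil64\theta^2/v\rceil\le65\theta^2/v$ independent draws from $\nu$. Its expected loss is at least $k\,\mathbb E_\nu f(\mathbf x^*)$. Both $\mathbf x^*$ and $\mathbf w$ are comparators, so
$$\mathbb E\Big[-\sum_{t\le k}Y_t\Big]_+\le\rho(k).$$
Put $X:=\sum_{t\le k}(\Delta-Y_t)$. By (S1),
$$\mathbb E[X]_+\le\theta+k\big(\Delta+\epsilon(\theta)\big).$$
On the other hand, $\mathbb EX^2=kv$ and $\mathbb EX^4\le3k^2v^2+4kv\le4k^2v^2$. So (12) gives $\mathbb E[X]_+\ge\sqrt{kv}/4\ge2\theta$. Comparing the two bounds proves (13).

It follows that $\mathbb EY^2=v+\Delta^2\le66\,\theta(\Delta+\epsilon(\theta))$. For $\eta=1/(66\theta)$, we obtain
$$\mathbb Ee^{-\eta Y}\le1-\eta\Delta+\eta^2\,\mathbb EY^2\le e^{\eta\epsilon(\theta)}.\tag{14}$$
The same point $\mathbf x^*$ satisfies (14) for every $\mathbf w$ and every scale.

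**The algorithm.** Run one copy of $\mathcal B$ on each group, and let $\mathbf x_{t,i}$ be its decision. Define scales and phases as in (4) with $d=1$, but take $\eta_i=1/(66\theta_i)$. In round $t$, consider
$$F(\mathbf x,\nu):=\mathbb E_{f\sim\nu}\sum_{i\in\mathrm{Active}(t)}W_i\exp\Big(\eta_i\big(f(\mathbf x)-f(\mathbf x_{t,i})-\epsilon(\theta_i)\big)\Big).$$
This function is continuous and convex in $\mathbf x$ on a compact convex set, and it is affine in $\nu$. The minimax theorem [9] gives $\min_{\mathbf x}\sup_\nu F=\sup_\nu\min_{\mathbf x}F$. By (14), this value is at most $\sum_{i\in\mathrm{Active}(t)}W_i$.

Play a minimizer $\mathbf x_t$ of $\sup_\nu F$. After receiving $f_t$, multiply the wealth of each awake group by
$$\exp\big(\eta_i(f_t(\mathbf x_t)-f_t(\mathbf x_{t,i})-\epsilon(\theta_i))\big).$$
These updates never increase the total wealth, which therefore stays at most $NT$.

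A phase of scale $\theta$ has at most $L\tau(\theta)$ rounds. Its meta regret is thus at most $66\theta\ln(NT)+L\theta\le67L\theta$. Let $\Theta<2\rho(\lceil n_i/L\rceil)$ be the final scale of group $i$. Summing over phases and using $\rho(n_i)\le\sqrt L\,\Theta$ gives
$$R_i(\mathbf w)\le\rho(n_i)+134L\Theta\le135L\Theta\le270L\,\rho\big(\lceil n_i/L\rceil\big).\qquad∎$$

## H A Polynomial-Time Implementation

Suppose that the losses and awake sets are fixed in advance. Store the past losses and the scalars used in past updates. An exact sample from any random run can then be drawn by replaying its Markov chain, using at most $T$ black-box steps and loss evaluations.

In each round, draw $O(T^2\log(2NT/\delta))$ fresh samples from each of the at most $N^2$ random runs in use. Replace every expectation in Algorithm 1 by the corresponding sample average. The random runs are now defined by the estimated values of $a_i$ and $s_i$.

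Apply Hoeffding's inequality conditionally on the past, and take a union bound. With probability at least $1-\delta$, the first two moments of $\ell_t(S)$ are estimated to within $1/T$ for every run and every round. We work on this event.

Keep the estimated reference losses $a_i$, and define exact versions of $b_i$, $\hat\ell$, $G_i$, $h_i$ and $r_i$ from the true expectations under the twins. Each differs from its computed value by $O(1/T)$. The analysis changes in three places.

1. Lemma 2 and Steps 1–4 of Section D hold for arbitrary $a_i\in[0,1]$, so they apply to the exact versions. The computed updates multiply the total wealth by a further factor of $e^{O(1/T)}$ per round. Hence $\Psi=O(NT)$.
2. Identity (5) holds up to an error of $O(1/T)$ when its first term is replaced by $s_i\,\mathbb E_{\mu_i}[\ell_t(S)-f_t(\mathbf w)]$ with the computed $s_i$. So Lemma 3 holds with an additional $O(1)$.
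3. By convexity, $f_t(\mathbf x_t)$ is at most the computed $\hat\ell$, since both use the same samples.

The bounds on the allowances are unchanged. Theorem 1 therefore holds with a larger absolute constant, using $O(N^2T^4\log(2NT/\delta))$ black-box steps in total. ∎
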